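\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{code}{Coding Scheme}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pf}{\par\noindent{\it Proof}\quad}
\newcommand{\epf}{\begin{flushright}Q.E.D.\end{flushright}}

\begin{document}
\title{Multiple Object Identification over the\\ Noiseless Qubit Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple object identification (MOID), a sender selects $K$ winners among $N$ receivers, and each receiver tests only whether it has won. Over a classical discrete memoryless channel, every fixed $K$ attains the same doubly exponential rate as $K=1$. We show that this fails for the noiseless qubit channel, whose ordinary identification capacity is 2. For every fixed $K\ge2$ and vanishing error probabilities, its MOID capacity is exactly 1, whether or not the winners are ranked. For unranked winners and error probabilities with $\lambda_1+\lambda_2<1$, the capacity is 2 if and only if
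$\sqrt{(1-\lambda_1)(1-\lambda_2)}-\sqrt{\lambda_1\lambda_2}\le1/\sqrt K$.
We also give an explicit region of error probabilities in which the capacity is 1. Between the two regions, we prove only that it lies in $[1,2)$.
\end{abstract}

\section{Introduction}

Suppose that the result of a lottery is announced to $N$ receivers, each of which wants to know only whether it has won. With one winner, this is the identification (ID) problem of Ahlswede and Dueck \cite{ad}. The rate of a code of length $n$ is $(\log\log N)/n$, and it can approach the Shannon capacity of a discrete memoryless channel. Yamamoto and Ueda \cite{yu} introduced the problem with $K$ winners and named it multiple object identification (MOID). Their codeword carries one long random number and $K$ short hash values. Since the winners share the random number, any fixed $K$ attains the same rate as $K=1$.

Identification over quantum channels was introduced by L\"ober \cite{lober}. Winter \cite{winter} proved that the noiseless qubit channel has ID capacity 2, twice its transmission capacity, for all positive error probabilities with $\lambda_1+\lambda_2<1$. Random projections attain this rate \cite{mdw}. The capacity is known to fall to 1 if the codewords must be pure states \cite{winter}, or if all receivers must use one common measurement \cite{apw}.

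In this paper, we ask whether additional winners are still free of charge on the qubit channel, when no restriction is put on the states or the measurements. To our knowledge, the only available bounds are 1, from the classical code of \cite{yu}, and 2, from the converse for $K=1$. The recent converse by the entanglement-assisted capacity \cite{singh} also gives 2. The problem differs from the $K$-identification of \cite{ahlswede}, in which the set of size $K$ is held by the receiver.

We show that a second winner halves the capacity. More precisely, fix $K\ge2$ and type I and type II error probabilities with $\lambda_1+\lambda_2<1$, and let
\begin{equation}
g(x)\equiv
\begin{cases}
\Bigl(\sqrt{(1-1/K)x}+\sqrt{(1-x)/K}\Bigr)^2,&0\le x\le1-1/K,\\
1,&x>1-1/K.
\end{cases}\label{eq-g}
\end{equation}
For unranked winners, the capacity is 1 if
\begin{equation}
1-\lambda_1>g\Bigl(\frac{K}{K-1}\lambda_2\Bigr),\label{eq-low}
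\end{equation}
which includes the case of vanishing errors. It is 2 if and only if
\begin{equation}
1-\lambda_1\le g(\lambda_2).\label{eq-high}
\end{equation}
For example, take $K=2$ and $\lambda_1=\lambda_2=\lambda<1/2$. The capacity is 1 for $\lambda<1/10$, and it is 2 exactly for $\lambda\ge(2-\sqrt2)/4\approx0.146$. If neither \eqref{eq-low} nor \eqref{eq-high} holds, the capacity lies in $[1,2)$, but we do not determine it.

The direct part uses Voiculescu's asymptotic freeness \cite{agz}. The converse combines the pinning method \cite{montanari,rt}, the rotation argument for Gaussian optimality \cite{gn}, and matrix multiplicative weights \cite{ak}. It was motivated by the intrinsic freeness of Gaussian matrices \cite{bbvh}, although the measurements of a code need not have any Gaussian structure.

Section \ref{sec-2} treats unranked winners, including coding with common randomness and entanglement. Section \ref{sec-3} treats ranked winners.

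\section{Quantum MOID code without ranking}\label{sec-2}
\subsection{Definition of quantum MOID codes}

Throughout, $K\ge2$ is fixed and $N>K$. A $(d,N,\lambda_1,\lambda_2)$ $K$-MOID code consists of a density matrix $\rho_{\cK}$ on $\mathbb C^d$ for each $K$-subset $\cK\subset\{1,\dots,N\}$, and a matrix $0\le D_i\le1$ for each receiver $i$, such that
\begin{equation}
\tr\rho_{\cK}D_i\ge1-\lambda_1\quad(i\in\cK),\qquad
\tr\rho_{\cK}D_i\le\lambda_2\quad(i\notin\cK).\label{eq-def}
\end{equation}
As in \cite{lober,winter}, the system is measured by one receiver, and the sender does not know which. Receiver $i$ applies the measurement $(D_i,1-D_i)$. No randomness or entanglement is shared, except in Section \ref{sec-2-E}.

For $n$ uses of the noiseless qubit channel, $d=2^n$. A rate $R$ is achievable for $(\lambda_1,\lambda_2)$ if there are $(2^n,N_n,\lambda_1^{(n)},\lambda_2^{(n)})$ codes with
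\begin{equation}
\liminf_{n\to\infty}\frac1n\log\log N_n\ge R,\qquad
\limsup_{n\to\infty}\lambda_j^{(n)}\le\lambda_j\quad(j=1,2).
\end{equation}
The capacity $C_K(\lambda_1,\lambda_2)$ is the supremum of such rates. We always assume $\lambda_1+\lambda_2<1$.

The symbol $\log$ has base 2, but mutual information $I$ and relative entropy $\KL$ are measured in nats. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. A scalar added to a matrix stands for a multiple of the identity. Implied constants never depend on $d$, $N$, or the code.

\begin{remark}\label{rmk-g}
For $0\le x\le1$,
\begin{equation}
\arcsin\sqrt{g(x)}=\min\Bigl\{\frac\pi2,\ \arcsin\sqrt x+\arcsin\frac1{\sqrt K}\Bigr\}.\label{eq-angle}
\end{equation}
Hence $g(x)\ge x$ on $[0,1]$, and \eqref{eq-high} is the condition stated in the abstract. Expanding the square in \eqref{eq-g} shows that $g$ is concave. It is also continuous and nondecreasing. Therefore, whenever $y>g(x_0)$, a supporting line slightly to the right of $x_0$ gives constants $c,s\ge0$ such that $y>c+sx_0$ and
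\begin{equation}
g(x)\le c+sx\quad\text{for all }x\ge0.\label{eq-line}
\end{equation}
\end{remark}

\subsection{Construction of quantum MOID codes}

As in the case $K=1$ \cite{mdw}, we give each receiver a random projection. Mixing the ordinary codewords of the $K$ winners gives each winner an advantage of only $1/K$. To do better, we use a state near the top of the spectrum of the sum of their projections. It is built from the usual test function for the norm of a random walk on a tree \cite{kesten}.

Fix $0<b\le1-1/K$ and an integer $L\ge2$. For noncommuting variables $p_1,\dots,p_K$, put $x_k=(p_k-b)/\sqrt{b(1-b)}$. Call a word in $x_1,\dots,x_K$ reduced if adjacent letters differ, and define the polynomial
\begin{equation}
\xi(p_1,\dots,p_K)\equiv\frac1{\sqrt L}\sum_{j=1}^L\frac1{\sqrt{K(K-1)^{j-1}}}\sum_{\substack{w\text{ reduced}\\ |w|=j}}w .
\end{equation}

\begin{code}
Let $\Pi$ be a projection of rank $\lfloor bd\rfloor$, and draw independent Haar unitary matrices $U_1,\dots,U_N$.
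\begin{align*}
&\text{Decoder:}&&D_i\equiv U_i\Pi U_i^\dagger .\\
&\text{Encoder:}&&\rho_{\cK}\equiv\frac{\Xi\Xi^\dagger}{\tr\Xi\Xi^\dagger},\qquad
\Xi\equiv\xi(D_{i_1},\dots,D_{i_K})\quad\text{for }\cK=\{i_1,\dots,i_K\}.
\end{align*}
\end{code}

\begin{theorem}\label{thm-1}
For every $0<b\le1-1/K$ and $\varepsilon>0$, there are $L$ and $a>0$ such that, for all large $d$, Coding Scheme 1 gives a $(d,\lfloor e^{ad^2}\rfloor,1-g(b)+\varepsilon,b+\varepsilon)$ $K$-MOID code with positive probability.
\end{theorem}

\pf
First let $p_1,\dots,p_{K+1}$ be free projections of trace $b$ with respect to a tracial state $\tau$. Since $\tau(x_k)=0$ and $\tau(x_k^2)=1$, freeness makes the reduced words orthonormal for the inner product $\tau(v^\dagger w)$. Thus $\tau(\xi^\dagger\xi)=1$. Freeness also gives $\tau(\xi^\dagger p_{K+1}\xi)=b$.

Fix $k\le K$. For each reduced word $w$ that does not begin with $x_k$, put
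$e_w=p_kw/\sqrt b=\sqrt b\,w+\sqrt{1-b}\,x_kw$.
These vectors are orthonormal and satisfy $p_ke_w=e_w$. There are $(K-1)^j$ such words of length $j$. Bessel's inequality over the lengths $1\le j\le L-1$ gives
\begin{equation}
\tau(\xi^\dagger p_k\xi)\ge\frac{L-1}{L}\left(\sqrt{\frac{b(K-1)}K}+\sqrt{\frac{1-b}K}\right)^2=\Bigl(1-\frac1L\Bigr)g(b).
\end{equation}
Take $L>2/\varepsilon$.

Next let $f$ be one of the $K+2$ polynomials $\xi^\dagger\xi$ and $\xi^\dagger p_k\xi$, $1\le k\le K+1$. Independent Haar conjugates are asymptotically free \cite[Theorem 5.4.10]{agz}. Hence the mean of $d^{-1}\tr f(D_1,\dots,D_{K+1})$ tends to $\tau(f)$.

This normalized trace is an $O(d^{-1/2})$-Lipschitz function of $(U_1,\dots,U_{K+1})$ in the Hilbert--Schmidt metric. A $\kappa$-Lipschitz function of independent Haar unitary matrices deviates from its mean by $\delta$ or more with probability at most $2\exp(-d\delta^2/12\kappa^2)$ \cite[Corollary 17]{mm}. For fixed $\delta$, this probability is $e^{-\Omega(d^2)}$.

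If $a$ is small, the union bound over at most $N^{K+1}$ tuples of distinct receivers shows that, with positive probability, all these traces are within $2\delta$ of their limits. For small $\delta$, this gives the stated error probabilities.
\epf

\subsection{Lemmas for the converse}

The converse uses an auxiliary experiment. We draw $K$ winners at random and let them compute a vector in public, each applying its own matrix $D_i$ in turn. The record of the computation is too short to reveal who they are. We show that, after enough repetitions, the part of the vector contributed by the other winners is accepted by a given winner about as often as by a loser consistent with the record. On average, this part has a fraction $1-1/K$ of the squared norm.

The first lemma says that repetition makes a conditional covariance almost independent of the current observation.

\begin{lemma}\label{lem-1}
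Let $\ell\ge\max\{4,\ln d\}$, and let $M\le e^\ell$ be a positive integer. Given a random variable $\Theta$, let $T,T_1,T_2,\dots$ be i.i.d.\ centered complex Gaussian vectors. Let $U$ and $\Psi\in\mathbb C^d$ be subvectors of $T$, with $\E\|\Psi\|^2=1$ and $\E\|\Psi\|^4\le e^\ell$. Let $F_0$ be a function of $\Theta$, and put $F_m=(F_0,T_1,\dots,T_m)$. Then there are matrices $Z_m$, each a function of $F_m$, such that
\begin{equation}
\frac1M\sum_{m=1}^M\E\bigl\|\Cov(\Psi|F_m,U)-Z_m\bigr\|_1=O\bigl(\sqrt\ell\,M^{-1/4}\bigr).
\end{equation}
The implied constant is absolute.
\end{lemma}

\pf
For a random matrix $Y$, put $\tn{Y}_r=(\E\tr|Y|^r)^{1/r}$, and let $1/q=1-1/\ell$. H\"older's inequality gives
\begin{equation}
\tn{Y}_1\le e\,\tn{Y}_q,\qquad \tn{Y}_q\le\tn{Y}_1^{1-2/\ell}\,\tn{Y}_2^{2/\ell}.\label{eq-holder}
\end{equation}
We use the uniform convexity inequality of Ball, Carlen, and Lieb \cite{bcl}, valid for $1\le q\le2$:
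\begin{equation}
\tn{(Y+Y')/2}_q^2+(q-1)\tn{(Y-Y')/2}_q^2\le\tfrac12\bigl(\tn{Y}_q^2+\tn{Y'}_q^2\bigr).\label{eq-bcl}
\end{equation}
It passes from fixed matrices to finitely valued random matrices by taking weighted direct sums, and then to all random matrices by approximation. If $Y'$ is a conditional expectation of $Y$, then $\tn{(Y+Y')/2}_q\ge\tn{Y'}_q$ by Jensen's inequality. Since $q-1\ge1/\ell$, in this case
\begin{equation}
\tn{Y-Y'}_q^2\le2\ell\bigl(\tn{Y}_q^2-\tn{Y'}_q^2\bigr).\label{eq-mart}
\end{equation}

First we bound the effect of one more sample. The sequence
\[
e_m\equiv\E\bigl\|\E[\Psi|F_m,U]\bigr\|^2+\tn{\E[\Psi\Psi^\dagger|F_m,U]}_q^2
\]
is nondecreasing, and $e_m\le1+e^2$ by \eqref{eq-holder}. Put $\delta_m=(e_{m+1}-e_m+1/M)^{1/2}$. Then
\begin{equation}
e^{-\ell/2}\le\delta_m\le4,\qquad\sum_{m=0}^{M-1}\delta_m^2\le10.\label{eq-delta}
\end{equation}
Fix $m<M$. Let $\cG$ be any $\sigma$-field between those generated by $(F_m,U)$ and $(F_{m+1},U)$. The conditional means of $\Psi$ given any two of these three $\sigma$-fields differ by at most $\delta_m$ in $L^2$. Treating the second moments by \eqref{eq-mart} and \eqref{eq-holder}, we obtain
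\begin{equation}
\tn{\Cov(\Psi|\cG)-\Cov(\Psi|F_m,U)}_1\le\bigl(e\sqrt{2\ell}+2\bigr)\delta_m.\label{eq-stable}
\end{equation}

Next we use the Gaussian assumption. Write $T'=T_{m+1}$, with corresponding subvectors $U'$ and $\Psi'$. Let $\cG$ be generated by $(F_m,U,U')$, and put $Q=\Cov(\Psi|\cG)$ and $Q'=\Cov(\Psi'|\cG)$. Since $\Psi'$ is a function of $F_{m+1}$, the cross covariance of $\Psi$ and $\Psi'$ given $\cG$ is
\[
Y=\E\bigl[\bigl(\E[\Psi|F_{m+1},U]-\E[\Psi|\cG]\bigr)\Psi'^\dagger\,\big|\,\cG\bigr].
\]
The Cauchy--Schwarz inequality gives $\tn{Y}_1\le\delta_m$ and $\tn{Y}_2\le2e^{\ell/2}$. Hence $\tn{Y}_q=O(\delta_m)$ by \eqref{eq-holder} and \eqref{eq-delta}.

Replacing $(T,T')$ by $((T+T')/\sqrt2,(T-T')/\sqrt2)$ changes neither their joint law with $F_m$ nor the $\sigma$-field $\cG$. The same holds for exchanging $T$ and $T'$. Therefore the three matrices
\[
Q,\qquad Q',\qquad\Cov\Bigl(\frac{\Psi+\Psi'}{\sqrt2}\Bigm|\cG\Bigr)=\frac{Q+Q'+Y+Y^\dagger}2
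\]
have the same law. Let $v$ be their common norm $\tn{\cdot}_q$. Then $v\le e$, because $0\le Q\le\E[\Psi\Psi^\dagger|\cG]$. Moreover, $v-\tn{Y}_q\le\tn{(Q+Q')/2}_q\le v$. So \eqref{eq-bcl} gives $\tn{Q-Q'}_q^2\le8\ell v\tn{Y}_q$, and thus
\begin{equation}
\tn{Q-Q'}_1=O\bigl(\sqrt{\ell\delta_m}\bigr).\label{eq-QQ}
\end{equation}

Put $Z_{m+1}=\Cov(\Psi'|F_m,U')$, which is a function of $F_{m+1}$. Consider the list
\[
\Cov(\Psi|F_{m+1},U),\quad\Cov(\Psi|F_m,U),\quad Q,\quad Q',\quad Z_{m+1}.
\]
Consecutive terms differ by $O(\sqrt{\ell\delta_m})$ in $\tn{\cdot}_1$. This follows from \eqref{eq-QQ}, from \eqref{eq-stable}, and from \eqref{eq-stable} with $T$ and $T'$ exchanged. Averaging over $m$ and using \eqref{eq-delta} proves the lemma.
\epf

Now fix a code. Let $W=(W_1,\dots,W_K)$ be independent random receivers, and put $A_k=D_{W_k}$. We call a random variable $F$ a \emph{record} if $W_1,\dots,W_K$ are conditionally independent given $F$. For random Hermitian matrices $G$ and $Z$, put
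\[
\langle Z\rangle_G\equiv\frac{\E\tr e^GZ}{\E\tr e^G}.
\]

\begin{lemma}\label{lem-2}
Fix $\varepsilon>0$, $c_0\ge1$, and $c,s\ge0$ satisfying \eqref{eq-line}. The following holds for all $d$ large enough in terms of these constants and $K$. Put $\Lambda=c_0\ln d$. Let $F_0$ be a record, and let $G=G_0+\theta\sum_kA_k$, where $G_0$ is a Hermitian function of $F_0$ and $\theta\in[0,\Lambda]$ is a constant. Assume that $\|G\|\le\Lambda$ always. Then there is a record $F$, containing $F_0$, such that
\begin{equation}
I(W;F|F_0)=O(d\ln^8d)\label{eq-info}
\end{equation}
and, for every fixed matrix $0\le B\le1$,
\begin{equation}
\frac1K\sum_k\langle A_k\rangle_G\le c+s\langle B\rangle_G+\frac s{K-1}\sum_k\bigl\langle\,\bigl|\E[A_k|F]-B\bigr|\,\bigr\rangle_G+\varepsilon.\label{eq-key}
\end{equation}
\end{lemma}

\pf
First we describe one run of the public computation. Put $p=\lceil10\Lambda\rceil$ and $\sigma=e^{-3\Lambda}$. Let $\psi_0$ and all $n_{jk}$ be fresh independent standard complex Gaussian vectors in $\mathbb C^d$. Winner 1 announces $\psi_0$. In round $j=1,\dots,p$, the winners $k=1,\dots,K$ announce in turn
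\[
y_{jk}=A_k\psi_{j-1}+\sigma n_{jk}.
\]
These messages, $\psi_{j-1}$, and $F_0$ determine
\[
\psi_j\equiv\frac1{2j}\Bigl(G_0\psi_{j-1}+\theta\sum_ky_{jk}\Bigr)=\frac1{2j}\Bigl(G\psi_{j-1}+\theta\sigma\sum_kn_{jk}\Bigr).
\]
List the messages in order as $z_0,\dots,z_{Kp}$. Let $\Psi$ be $\sum_{j=0}^p\psi_j$, multiplied by the constant that makes $\E\|\Psi\|^2=1$. Given $\Theta=(W,F_0)$, the vector $T=(z_0,\dots,z_{Kp},\Psi)$ is centered Gaussian.

In $\sum_j\psi_j$, the coefficient of $\psi_0$ is $\sum_{j\le p}(G/2)^j/j!$. It differs from $e^{G/2}$ by at most $e^{\Lambda/2}(e/20)^{p+1}\le e^{-5\Lambda}$ in norm. The coefficient of each $n_{jk}$ has norm at most $\theta\sigma e^{\Lambda/2}$. Hence the covariance of $\sum_j\psi_j$ given $\Theta$ is within $O(e^{-4\Lambda})$ of $e^G$ in norm. Since $e^{-\Lambda}\le e^G\le e^\Lambda$, we have
\begin{equation}
\E\,\Psi^\dagger Z\Psi=\langle Z\rangle_G+o(1)\label{eq-gibbs}
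\end{equation}
uniformly over all Hermitian $Z$ with $\|Z\|\le1$ that are independent of $T$ given $\Theta$. We also have $\E[\|\Psi\|^2|\Theta]\le2e^{2\Lambda}$. The Gaussian fourth moment bound then gives $\E\|\Psi\|^4\le4e^{2\Lambda}\le e^{3\Lambda}$.

Next we construct $F$. Perform further runs $T_1,T_2,\dots$ with the same $\Theta$. Apply Lemma \ref{lem-1} with $\ell=3\Lambda$ and $M=\lceil c_1\Lambda^6\rceil$ to each prefix $U=(z_0,\dots,z_t)$, and add the $Kp+1$ bounds. Their sum is $O(c_1^{-1/4})$. Thus, for any fixed $\varepsilon'>0$, a large constant $c_1$ gives an $m\le M$ with the following property. Put
\[
F=F_m,\qquad F^t=(F,z_0,\dots,z_t),\qquad V_t=\Cov(\Psi|F^t),
\]
where $F^{-1}=F$. Then there are functions $V_t^*$ of $F$, with $V_{-1}^*=V_{-1}$, such that
\begin{equation}
\sum_t\E\|V_t-V_t^*\|_1\le\varepsilon'.\label{eq-V}
\end{equation}

Given the past, each message depends on $W$ only through its speaker. By Bayes' rule, appending a message to a record gives a record. Hence $F$ and all $F^t$ are records. The coefficient bounds above also give $\E\|\psi_j\|^2\le2de^\Lambda$. So each $y_{jk}$ adds at most $d\ln(1+2e^\Lambda/\sigma^2)=O(d\Lambda)$ nats of information about $W$, by the capacity bound for a Gaussian channel. The message $\psi_0$ adds none. There are at most $MKp$ messages $y_{jk}$ in $T_1,\dots,T_m$, which proves \eqref{eq-info}.

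It remains to prove \eqref{eq-key}. Put $\Delta_t=\E[\Psi|F^t]-\E[\Psi|F^{t-1}]$. Since $\E[\Psi|F]=0$ and $F^{Kp}$ determines $\Psi$, we have $\Psi=\sum_t\Delta_t$. Let $\eta_k$ be the sum of $\Delta_t$ over the times at which winner $k$ does \emph{not} speak. Then $\sum_k\eta_k=(K-1)\Psi$. If $Z\ge0$ is a bounded function of $F$, then $\E\,\Delta_{t'}^\dagger Z\Delta_t=0$ for $t'\ne t$. Therefore
\begin{equation}
\sum_k\E\,\eta_k^\dagger Z\eta_k=(K-1)\,\E\,\Psi^\dagger Z\Psi,\qquad
\E\,\eta_k^\dagger Z\eta_k\le\E\,\Psi^\dagger Z\Psi.\label{eq-orth}
\end{equation}

Fix $k$ and put $X=A_k-\E[A_k|F]$. If winner $k$ does not speak at time $t$, then $z_t$ and $W_k$ are independent given $F^{t-1}$. Hence
\[
\E[\Delta_t|F^{t-1},W_k]=0,\qquad\E[X|F^t]=\E[X|F^{t-1}].
\]
The first identity gives $\E\,\Delta_{t'}^\dagger X\Delta_t=0$ for $t'<t$. The second, together with $V_{t-1}=\E[V_t+\Delta_t\Delta_t^\dagger|F^{t-1}]$, gives
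\[
\E\,\Delta_t^\dagger X\Delta_t=\E\tr X(V_{t-1}-V_t).
\]
Now $\|X\|\le1$ and $\E\tr XV_t^*=0$ for all $t$. So \eqref{eq-V} yields
\begin{equation}
\bigl|\E\,\eta_k^\dagger\bigl(A_k-\E[A_k|F]\bigr)\eta_k\bigr|\le2\varepsilon'.\label{eq-generic}
\end{equation}

Finally, define
\[
a=\frac1K\sum_k\E\,\Psi^\dagger A_k\Psi,\qquad b=\frac1{K-1}\sum_k\E\,\eta_k^\dagger A_k\eta_k .
\]
By \eqref{eq-orth}, $\sum_k\E\|\eta_k\|^2=K-1$, so both numbers lie in $[0,1]$. Write $1=A_k+(1-A_k)$ and apply the Cauchy--Schwarz inequality to each part:
\[
K-1=\sum_k\E\,\eta_k^\dagger\Psi\le\sqrt{K(K-1)}\Bigl(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Bigr).
\]
This says that $\cos(\arcsin\sqrt a-\arcsin\sqrt b)\ge\sqrt{1-1/K}$. Hence $a\le g(b)\le c+sb$ by \eqref{eq-angle}. On the other hand, \eqref{eq-generic}, \eqref{eq-orth}, and $\E[A_k|F]\le B+|\E[A_k|F]-B|$ give
\[
b\le\E\,\Psi^\dagger B\Psi+\frac1{K-1}\sum_k\E\,\Psi^\dagger\bigl|\E[A_k|F]-B\bigr|\Psi+4\varepsilon'.
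\]
For small $\varepsilon'$, \eqref{eq-key} now follows from \eqref{eq-gibbs}.
\epf

The last lemma says that a receiver resampled from a short description of the winners is almost always a loser. Let $\cK$ be a $K$-set that is determined by $W$ and contains $W_1,\dots,W_K$. Put $\rho=\rho_{\cK}$, so that $\tr\rho A_k\ge1-\lambda_1$.

\begin{lemma}\label{lem-3}
Let $W_1,\dots,W_K$ be i.i.d.\ with law $\mu$, where $\max_i\mu(i)\le N^{-1/2}$. For every random variable $\Omega$ and every $k$,
\begin{equation}
\E\tr\bigl(\rho\,\E[A_k|\Omega]\bigr)\le\lambda_2+O\Bigl(\frac{1+I(W;\Omega)}{\ln N}\Bigr).
\end{equation}
\end{lemma}

\pf
Given $\Omega$, draw $J$ from the conditional law of $W_k$, independently of $W$. The left side equals $\E\tr\rho D_J\le\lambda_2+\Pr\{J\in\cK\}$. The $W_l$ are distinct except with probability at most $K^2N^{-1/2}$. So it suffices to bound each $\Pr\{J=W_l\}$. Under the product of the marginals, this event has probability at most $N^{-1/2}$. Data processing therefore gives
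\[
I(W;\Omega)\ge I(W_l;J)\ge\tfrac12\Pr\{J=W_l\}\ln N-\ln2 .
\]
\epf

\subsection{Converse theorems}

\begin{theorem}\label{thm-2}
Fix $K\ge2$ and $(\lambda_1,\lambda_2)$ satisfying \eqref{eq-low}. As $d\to\infty$, every $(d,N,\lambda_1,\lambda_2)$ $K$-MOID code satisfies
\begin{equation}
\ln N=O(d\ln^9d).
\end{equation}
\end{theorem}

\pf
By Remark \ref{rmk-g}, there are $c,s\ge0$ satisfying \eqref{eq-line} such that
\[
4\varepsilon\equiv1-\lambda_1-c-\frac{sK}{K-1}\lambda_2>0 .
\]
Put $h=1+2s+c$, $\beta=\varepsilon/h^2$, and $r_*=\lfloor(\ln d)/(\beta\varepsilon)\rfloor+1$. Let $W_1,\dots,W_K$ be independent and uniform. Starting from a constant $F^{(0)}$, we construct increasing records $F^{(1)},\dots,F^{(r_*)}$ and put
\[
H_r=\frac1K\sum_kA_k-\frac s{K-1}\sum_k\E[A_k|F^{(r)}]-c,\qquad G^{(r)}=\beta\sum_{j=1}^rH_j .
\]
Here $F^{(r+1)}$ is the record obtained by applying Lemma \ref{lem-2} to $F^{(r)}$ and $G^{(r)}$. One constant $c_0$ works for every step, because $\|H_r\|\le h$ and $\beta hr_*=O(\ln d)$. Taking $B=0$ in \eqref{eq-key} gives $\langle H_{r+1}\rangle_{G^{(r)}}\le\varepsilon$.

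We use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr e^Xe^Y$ and the bound $e^x\le1+x+x^2$ for $|x|\le1$. They give
\[
\E\tr e^{G^{(r+1)}}\le(1+\beta\varepsilon+\beta^2h^2)\,\E\tr e^{G^{(r)}}.
\]
Since $G^{(0)}=0$,
\begin{equation}
\ln\E\tr e^{G^{(r_*)}}\le\ln d+2\beta\varepsilon r_*.\label{eq-up}
\end{equation}

By \eqref{eq-info}, $I(W;F^{(r_*)})=O(d\ln^9d)$. Suppose that $\ln N\ge c_2d\ln^9d$ for a sufficiently large constant $c_2$. Then Lemma \ref{lem-3} gives $\E\tr\rho H_r\ge3\varepsilon$ for every $r$. Since $\tr e^G\ge e^{\tr\rho G}$ for Hermitian $G$, Jensen's inequality yields
\begin{equation}
\ln\E\tr e^{G^{(r_*)}}\ge3\beta\varepsilon r_*.\label{eq-down}
\end{equation}
Inequalities \eqref{eq-up} and \eqref{eq-down} contradict the choice of $r_*$.
\epf

The factor $K/(K-1)$ in \eqref{eq-low} arises because the matrices $\E[A_k|F]$ may differ from each other. At rates close to 2 we can control their differences. This shows that the error probabilities of Coding Scheme 1 are optimal.

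\begin{theorem}\label{thm-3}
Fix $K\ge2$ and $(\lambda_1,\lambda_2)$ with $1-\lambda_1>g(\lambda_2)$. There is a $\gamma>0$ such that, for all large $d$, every $(d,N,\lambda_1,\lambda_2)$ $K$-MOID code satisfies $\ln N<d^{2-\gamma}$.
\end{theorem}

\pf
Choose $c,s\ge0$ satisfying \eqref{eq-line} with $5\varepsilon\equiv1-\lambda_1-c-s\lambda_2>0$. Put
\[
h=1+s+c,\qquad\kappa=\frac\varepsilon{10h},\qquad j_*=\lceil h/\varepsilon\rceil,\qquad\gamma=\frac\kappa{2j_*}.
\]
Suppose that $\ln N\ge d^{2-\gamma}$, and put $\alpha=(\ln N)/(4d)\ge d^{1-\gamma}/4$.

First we choose the law of the winners by a linear tilt, in the spirit of \cite{eldan}. For a law $\nu$ on the receivers, put $B_\nu=\sum_i\nu(i)D_i$. Let $\mu$ maximize $\Phi(\nu)=\alpha\|B_\nu\|_2^2-\KL(\nu\|\mathrm{uniform})$. Put $B=B_\mu$, and let $\mu^*(i)$ be proportional to $\exp(2\alpha\tr BD_i)$. Expanding the square gives
\[
\Phi(\nu)=\alpha\|B_\nu-B\|_2^2-\KL(\nu\|\mu^*)+\text{const}.
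\]
Thus $\Phi(\mu^*)\le\Phi(\mu)$ forces $\mu=\mu^*$. It follows that $\alpha\|B_\nu-B\|_2^2\le\KL(\nu\|\mu)$ for all $\nu$, and that $\mu(i)\le e^{2\alpha d}/N=N^{-1/2}$. Let $W_1,\dots,W_K$ be i.i.d.\ with law $\mu$. Taking $\nu$ to be a conditional law of $W_k$, we obtain for every random variable $\Omega$
\begin{equation}
\E\bigl\|\E[A_k|\Omega]-B\bigr\|_2^2\le I(W;\Omega)/\alpha.\label{eq-tilt}
\end{equation}

Next we count the large eigenvalues of $H=K^{-1}\sum_kA_k-sB-c$. Put $\beta_*=(\ln d)/(10h)$. For $0\le\beta\le\beta_*$, apply Lemma \ref{lem-2} to $G=\beta H$ and a constant $F_0$. Since $d^{-1/10}\le e^G\le d^{1/10}$, \eqref{eq-tilt} and \eqref{eq-info} give
\[
\bigl\langle\,\bigl|\E[A_k|F]-B\bigr|\,\bigr\rangle_G\le d^{-3/10}\,\E\bigl\|\E[A_k|F]-B\bigr\|_2=O\bigl(d^{-3/10+\gamma/2}\ln^4d\bigr)=o(1).
\]
By \eqref{eq-key}, $\frac{\partial}{\partial\beta}\ln\E\tr e^{\beta H}=\langle H\rangle_{\beta H}\le2\varepsilon$ for large $d$. So $\E\tr e^{\beta_*H}\le de^{2\varepsilon\beta_*}$. If $n_+$ is the number of eigenvalues of $H$ above $3\varepsilon$, then
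\begin{equation}
\E\,n_+\le de^{-\varepsilon\beta_*}=d^{1-\kappa}.\label{eq-count}
\end{equation}

Now we split the codeword $\rho$ according to its eigenvalues. Put $u_j=d^{1-\kappa+2\gamma j}$. For some $0\le j<j_*$, the eigenvalues of $\rho$ in $(1/u_{j+1},1/u_j]$ have expected sum at most $1/j_*$. Fix such a $j$, and put $u=u_j$, so that $d^{1-\kappa}\le u\le d^{1-2\gamma}$. Write $\rho=\rho_++\rho_0+\rho_-$, where the three terms collect the eigenvalues above, inside, and below this interval.

The matrix $\rho_+$ has rank less than $u$. So $\rho_+=SS^\dagger$ for a $d\times\lfloor u\rfloor$ matrix $S$ with $\|S\|_2\le1$. The unit ball of such matrices has a $(1/d)$-net with at most $(3d)^{2du}$ points. Let $\Omega$ be a point of the net nearest to $S$. Then
\[
\|\rho_+-\Omega\Omega^\dagger\|_1\le2/d,\qquad I(W;\Omega)\le2du\ln(3d)=o(\ln N).
\]
Put $\tilde H=K^{-1}\sum_k(A_k-s\E[A_k|\Omega])-c$. By Lemma \ref{lem-3},
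\begin{equation}
\E\tr\rho\tilde H\ge5\varepsilon-o(1).\label{eq-five}
\end{equation}
We bound the three parts of the left side separately.

For $\rho_+$, we have $\E\tr\Omega\Omega^\dagger(A_k-\E[A_k|\Omega])=0$. Hence $\E[A_k|\Omega]$ can be replaced by $A_k$ at a cost of $O(1/d)$. Also $(1-s)A_k-c\le0$, because $x\le g(x)\le c+sx$ on $[0,1]$. Thus $\E\tr\rho_+\tilde H\le o(1)$.

For $\rho_0$, we have $\E\tr\rho_0\tilde H\le h/j_*\le\varepsilon$.

For $\rho_-$, we have $\|\rho_-\|_2^2\le\|\rho_-\|\le1/(ud^{2\gamma})$. By \eqref{eq-count}, $\E\tr\rho_-H\le3\varepsilon+hd^{-2\gamma}$. By \eqref{eq-tilt},
\[
\bigl|\E\tr\rho_-(\tilde H-H)\bigr|\le s\sqrt{\frac{2du\ln(3d)}{\alpha ud^{2\gamma}}}\le s\sqrt{8d^{-\gamma}\ln(3d)}=o(1).
\]

The three bounds add up to $4\varepsilon+o(1)$, which contradicts \eqref{eq-five}.
\epf

\begin{corollary}\label{cor-1}
Let $K\ge2$ be fixed and let $\lambda_1+\lambda_2<1$. Then $1\le C_K(\lambda_1,\lambda_2)\le2$. The capacity equals 2 if and only if \eqref{eq-high} holds, and it equals 1 if \eqref{eq-low} holds. In particular, $C_K(0,0)=1$.
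\end{corollary}

\pf
Classical $K$-MOID codes attain rate 1 on the noiseless binary channel with vanishing errors \cite[Corollary 1]{yu}. This gives the lower bound. Fixing $K-1$ winners turns a $K$-MOID code into an ordinary ID code for the other receivers. Hence $N-K+1\le(5/(1-\lambda_1-\lambda_2))^{2d^2}$ by \cite[Proposition 8]{winter}, which gives the upper bound.

If \eqref{eq-high} holds, apply Theorem \ref{thm-1} with $b\to\min\{\lambda_2,1-1/K\}$ and $\varepsilon\to0$ sufficiently slowly in $n$. This attains rate 2. The hypotheses of Theorems \ref{thm-2} and \ref{thm-3} remain true when $\lambda_1$ and $\lambda_2$ are slightly increased. So these theorems give the remaining claims.
\epf

\begin{remark}
Let one party hold $K$ strings of $m$ bits, and let another test whether its own string is among them. Allow one quantum message and no shared resources. For $K=1$ and any fixed positive error, $\frac12\log m+O(1)$ qubits suffice \cite{winter,mdw}. For $K=2$, Theorem \ref{thm-1} gives the same cost at every fixed error above $(2-\sqrt2)/4$. By Theorem \ref{thm-2}, every fixed error below $1/10$ requires $\log m-O(\log\log m)$ qubits.
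\end{remark}

\subsection{$K$-MOID Coding with Common Randomness and Entanglement}\label{sec-2-E}

Suppose that the sender and the receiving side also share $\lfloor nR_c\rfloor$ random bits and $\lfloor nR_e\rfloor$ maximally entangled pairs of qubits. For $K=1$, an entangled pair is worth rate 2 \cite{winter2}. For $K\ge2$ and small errors, it is worth no more than a random bit.

\begin{corollary}
For fixed $K\ge2$ and error probabilities satisfying \eqref{eq-low}, the $K$-MOID capacity with these resources is $1+R_c+R_e$.
\end{corollary}

\pf
Put $n'=n+\lfloor nR_c\rfloor+\lfloor nR_e\rfloor$. The whole system measured by a receiver has dimension $2^{n'}$, so Theorem \ref{thm-2} gives the converse.

For the direct part, measure the entangled pairs to obtain further common random bits. The classical code in the proof of \cite[Theorem 1]{yu} uses a random number of $\ell m$ bits and $K$ hash values of $m$ bits. It has $\log\log N\ge(\ell-3)m$, and its errors vanish as $m\to\infty$ for fixed $\ell$. Take $m=\lfloor n'/(\ell+K)\rfloor$, with $\ell$ so large that $Km\le n$. Take as many bits of the random number as possible from the common bits, and send the rest with the hash values. The rate tends to $(1+R_c+R_e)(\ell-3)/(\ell+K)$, and $\ell$ can be arbitrarily large.
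\epf

\section{Quantum MOID code with ranking}\label{sec-3}
\subsection{Definition of quantum RMOID codes}

In a ranked code ($K$-RMOID code), the codeword depends on an ordered list $(i_1,\dots,i_K)$ of distinct winners. Receiver $i_j$ has rank $j$, and every loser has rank $K+1$. Receiver $i$ estimates its rank by a measurement $(D_i^1,\dots,D_i^{K+1})$. Following \cite{yu}, an estimate larger than the true rank is a type I error, and a smaller one is a type II error. Their probabilities must be at most $\lambda_1$ and $\lambda_2$ for every list and every receiver. The capacity $\tilde C_K(\lambda_1,\lambda_2)$ of the noiseless qubit channel is defined as before.

\subsection{Capacity of quantum RMOID codes}

\begin{theorem}
For fixed $K\ge2$ and error probabilities satisfying \eqref{eq-low}, $\tilde C_K(\lambda_1,\lambda_2)=1$.
\end{theorem}

\pf
Classical $K$-RMOID codes attain rate 1 with vanishing errors \cite[Corollary 2]{yu}. Conversely, given a ranked code, encode each set $\cK$ in increasing order and put $D_i=1-D_i^{K+1}$. A winner that outputs $K+1$ makes a type I error. A loser that outputs anything else makes a type II error. Hence \eqref{eq-def} holds, and Corollary \ref{cor-1} applies.
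\epf

\section{Conclusion}

We showed that, for every fixed $K\ge2$ and vanishing errors, the MOID capacity of the noiseless qubit channel is 1. Thus the classical hashing scheme of Yamamoto and Ueda is optimal in rate even among quantum codes, although it attains only half of the capacity for one winner. For unranked winners, we also found exactly which error probabilities allow rate 2.

We did not determine the capacity when $g(\lambda_2)<1-\lambda_1\le g(K\lambda_2/(K-1))$, and we conjecture that it is 1 there as well. The ranked capacity outside \eqref{eq-low} and the correct power of $\ln d$ in Theorem \ref{thm-2} also remain open.

\end{document}
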